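# Per-Coordinate Hardness of Generative Learning for Sparse Ising Models and Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are commonly compared by their log-loss per coordinate. This article asks whether an efficient learner can bring that loss close to the entropy when the data come from an Ising model with bounded degree and bounded interactions. Assuming exponentially hard local one-way functions, we show that it cannot, even if it knows the parameters. For every $\beta>1$ there is $c>0$ such that any learner using time and samples $e^{cN}$ loses $cN$ nats on some bounded-degree model with $N$ spins and width at most $\beta$. The result covers arbitrary generators. Its exponents are optimal up to the constant, and the threshold $\beta=1$ is sharp. We also give an unconditional reduction for the $p$-spin glass in its annealed phase: likelihood-based learners with vanishing excess loss per coordinate yield a subexponential-time sampler that uses no data.

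## 1 Introduction

### 1.1 Backgrounds and Related Work

The parameters of an Ising model with bounded degree and bounded interactions can be estimated in polynomial time at any temperature [7, 20]. The estimate is an unnormalized density, however, and sampling from it can be NP-hard [13, 27]. Autoregressive networks, variational autoencoders and diffusion models take another route and fit a sampler directly to the data. Hardness of sampling does not rule this out, because training samples are solutions that the learner might never have found on its own. Indeed, they provably overcome slow mixing for distributions with few modes [21].

The complexity of learning a generator was first studied by Kearns et al. [19]. Their cryptographic lower bound, like those for censored Markov random fields [24], relies on unobserved variables. The closest work to ours is that of Risteski and Vuong [26]. Under standard cryptographic assumptions, they show that learning to sample is hard for fully observed Ising models just beyond the spectral threshold, even given the parameters and polynomially many samples.

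Two questions remain. The first concerns the loss. Practitioners report bits per dimension, and a generator can be far from the truth in total variation while its excess log-loss is $o(N)$. For example, on a planar graph of bounded degree one can delete a small fraction of the edges and sample the remaining components exactly. This makes the excess loss per spin arbitrarily small at any temperature. Is the same accuracy possible on every sparse graph? The usual gadget reductions do not answer this, since they encode $o(N)$ logical bits, which a generator can guess at a cost of $o(N)$ nats. The question is related to the compression of efficiently recognizable sources [29], for which Wee [30] proved a lower bound relative to an oracle.

The second question concerns natural random models. Statistical physics calculations [16] and experiments [9] indicate that learned samplers fail on spin glasses, and the landscape of these models obstructs stable algorithms [14]. This evidence does not exclude that a general algorithm could exploit a large training set drawn from the instance at hand.

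### 1.2 Our Contributions

First, we answer the per-coordinate question negatively, assuming exponentially hard local one-way functions (Theorem 3.2). For every learner of size $e^{cN}$ there is a bounded-degree model on which its generator has expected total variation error at least $1-e^{-cN}$. Lower bounds of order $N$ follow for log-loss, Wasserstein distance and coding redundancy (Corollary 3.1). Our assumption is exponential, unlike that of [26]. In return, we obtain a constant loss per spin against exponential time and exponentially many samples.

Second, we show that training data can be removed from any subexponential likelihood-based learner for the $p$-spin model (Theorem 4.1). If sampling this model takes exponential time, then such learners must lose a constant per spin at some higher temperature. This reduction uses no unproved hypothesis.

The difficulty in both results is that a reduction must supply far more samples than the model has parameters. We let the learner produce them. Along a constant number of increasingly constrained models, the generator fitted at one level simulates the training set for the next. A fitted generator may miss almost all of the distribution, so we use concentration of measure to restore the missing mass at every level.

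Alternating learning with self-reduction goes back to Impagliazzo and Wigderson [18], and sequential retraining is used heuristically in [9]. We also use hashing of preimage sets [17], sparse parity constraints [12], the blowing-up lemma [2], and reweighting of simulated samples [15]. Locality has been used to amplify inverters in [3, 5]. Section 4 uses the Brownian description of the disorder [10] and the planting method [1].

### 1.3 Outline and Notations

Section 2 defines the models and the learners. Section 3 treats sparse Ising models, and Section 4 treats spin glasses. All proofs are in the Appendix.

Logarithms are natural. We write $|x|$ for Hamming weight, $\oplus$ for addition modulo two, and $\circ$ for the entrywise product. For a map $F$, let $n_F(x):=|F^{-1}(F(x))|$. The *overlap* of two distributions is
$$\operatorname{Ov}(\mu,q):=\sum_x\min\{\mu(x),q(x)\}=1-\operatorname{TV}(\mu,q).$$
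Inequalities are asserted for sufficiently large dimension, with all constants fixed.

## 2 Preliminaries

### 2.1 Ising Models and Noisy Constraint Models

An Ising model is a distribution $\mu(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$ on $\{\pm1\}^N$, where $J$ is symmetric with zero diagonal. Let $\mathcal I_N(\beta,\Delta)$ contain the models for which each row of $J$ has at most $\Delta$ nonzero entries, $\Delta J$ and $\Delta h$ have integer entries, and
$$\max_i\Big(|h_i|+\sum_j|J_{ij}|\Big)\le\beta,\qquad \lambda_{\max}(J)-\lambda_{\min}(J)\le\beta .$$
The two quantities on the left are the *width* and the *spectral diameter*. If either is bounded by a constant below one, Glauber dynamics samples in polynomial time, by Dobrushin's condition and by [4], respectively.

A map $F:\{0,1\}^k\to\{0,1\}^m$ is *$D$-sparse* if $m\le Dk$, each output depends on at most $D$ inputs, and each input affects at most $D$ outputs. For $\rho\in(0,\frac12)$, let $\mathcal C_k(D,\rho)$ contain the distributions
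$$\mu_{F,y}(x)\propto\Big(\frac{\rho}{1-\rho}\Big)^{|F(x)\oplus y|},\qquad F\text{ is }D\text{-sparse},\quad y\in\{0,1\}^m .$$
Thus $\mu_{F,y}$ is the posterior of a uniform $X$ given $F(X)\oplus E=y$, where $E$ has independent Bernoulli$(\rho)$ coordinates.

### 2.2 Generative Learners

A *generator* is a Boolean circuit fed with uniform random bits. We identify it with its output law $q$, whose probabilities need not be efficiently computable. A *learner of size $T$* is a randomized circuit of size at most $T$. It receives the parameters of a model $\mu$ and at most $T$ independent samples from $\mu$, and it outputs a generator of size at most $T$. We call it a *$T$-learner for a class* if
$$\mathrm E\operatorname{Ov}(\mu,q)\ge 1/T\quad\text{for every }\mu\text{ in the class}.$$
This is a very weak requirement when $T$ is exponential. Lower bounds for circuits also apply to ordinary randomized algorithms, and to learners that are not told the parameters.

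## 3 Exponential Lower Bound for Sparse Ising Models

We use the following assumption.

**Assumption 3.1.** There are constants $d,a>0$ and maps $f_k:\{0,1\}^k\to\{0,1\}^{m}$ with $m\le dk$, each output depending on at most $d$ inputs, with the following property. For all large $k$, no circuit of size $e^{ak}$ finds a preimage of $f_k(X)$ with probability at least $1/2$, where $X$ is uniform.

Assumption 3.1 asserts the existence of an exponentially hard local one-way function. Goldreich's function [31] is the standard candidate; see [3] for further discussion.

### 3.1 From a Learner to an Inverter

Fix a $d$-sparse map $f$ with $m$ outputs, an integer $t\ge1$ and $\varepsilon\in(0,1)$. Let $f_j$ consist of the first $\lfloor jm/t\rfloor$ outputs of $f$, for $0\le j\le t$. Each level adds at most $b:=\lceil dk/t\rceil$ outputs. We begin with linear equations that nearly determine $X$ and gradually exchange them for outputs of $f$. For a binary matrix $H$, let $H_\ell$ denote its first $\ell$ rows.

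**Lemma 3.1.** *There is $D_0=D_0(\varepsilon)$ such that, for any $\ell_0,\dots,\ell_t\in\{0,\dots,k\}$, some $k\times k$ binary matrix $H$ with at most $D_0$ ones per row and column has the following property. For all $j$, the map $F_j(x):=(f_j(x),H_{\ell_j}x)$ satisfies*
$$\mathrm E\big[n_{F_j}(X)\,\mathbf 1\{n_{f_j}(X)\le2^{\ell_j+1}\}\big]\le2^{\varepsilon k}.$$

Set $M:=2^{\lceil\varepsilon k\rceil}$ and $D:=d+D_0$. Choose a constant $\alpha\in(0,\frac12)$ such that Hamming balls of radius $\alpha k$ in dimension at most $Dk$ have at most $M$ points. Let $\rho\le\alpha/(2D)$ be a power of $1/2$, and put
$$\gamma:=\min\{\alpha/D,\sqrt\varepsilon\},\qquad u:=e^{-\gamma^2k/2},\qquad T:=u^{-1/3}.$$
For a Bernoulli$(\rho)$ vector $E$ of length at most $Dk$, these choices and Hoeffding's inequality give
$$1/M\le u,\qquad T\le M,\qquad \mathrm P(|E|>\alpha k)\le e^{-\alpha^2k/(2D)}\le u.\tag{1}$$

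Let $\ell_j$ be the largest integer with $\mathrm P(n_{f_j}(X)\ge2^{\ell_j})\ge u$, and let $\ell_{t+1}:=0$. Then $k=\ell_0\ge\ell_1\ge\dots\ge\ell_{t+1}$. Take $H$ and $F_j$ from Lemma 3.1. Maximality of $\ell_j$ and Markov's inequality yield
$$\mathrm P\big(n_{F_j}(X)>M^2\big)\le u+1/M\le2u.\tag{2}$$
Define $F_j^-(x):=(f_j(x),H_{\ell_{j+1}}x)$. Its outputs are among those of $F_j$ and, for $j<t$, among those of $F_{j+1}$. All these maps are $D$-sparse, and $F_t^-=f$.

A *decoder at level $j$* is a deterministic circuit that maps $F_j(X)$ to a list of distinct strings. It is *weak* if its lists have length at most $M^2$ and contain $X$ with probability at least $u$. It is *strong* if they have length at most $M^4$ and contain $X$ with probability at least $1-u$. Below, $C$ denotes absolute constants.

**Lemma 3.2.** *A weak decoder of size $S$ yields a strong decoder at the same level of size at most $MS+M^C$.*

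**Lemma 3.3.** *Let $Y=F_j^-(X)\oplus E$, where the noise rate is $\rho$ or $0$, and let $\mu_y$ be the law of $X$ given $Y=y$. A strong decoder of size $S$ at level $j$ yields a randomized circuit of size at most $M^8S+M^C$ whose output law $\nu_y$ on input $y$ satisfies*
$$\mathrm E\operatorname{TV}(\nu_Y,\mu_Y)\le7u.$$

The error in Lemma 3.3 is far below $1/T$, so we can simulate an entire training set. Algorithm 1 uses it to advance one level.

---
**Algorithm 1** Decoding level $j+1$ with a learner

**Input:** The value $F_{j+1}(X)$, a strong decoder at level $j$, and a $T$-learner for $\mathcal C_k(D,\rho)$.

1. Extract $F_j^-(X)$ and add fresh Bernoulli$(\rho)$ noise to obtain $Y$.
2. Give the learner the parameters $(F_j^-,Y)$ and independent samples from $\nu_Y$. Let $q$ be its output.
3. Draw $2^bM^5$ strings from $q$. Keep the distinct strings $x$ with $F_{j+1}(x)=F_{j+1}(X)$, and return up to $M^2$ of them.
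---

**Lemma 3.4.** *Suppose a $T$-learner for $\mathcal C_k(D,\rho)$ exists. A strong decoder of size $S$ at level $j<t$ yields a weak decoder at level $j+1$ of size at most $M^9S+(2^bM)^C$.*

The factor $2^b$ in Lemma 3.4 does not multiply $S$, because the search in Step 3 runs on the learned generator. The search costs of the $t$ levels therefore add, whereas exhaustive search would multiply them. This gives the following reduction.

**Theorem 3.1.** *For all $d,a>0$ there are $D,\rho,c_0>0$ such that the following holds for large $k$. If $\mathcal C_k(D,\rho)$ has an $e^{c_0k}$-learner, then every $d$-sparse map on $\{0,1\}^k$ can be inverted with probability at least $1/2$ by a circuit of size $e^{ak}$.*

### 3.2 Hardness at Every Width Above One

We next pass to weak pairwise interactions, using hidden units as in [22] and Curie–Weiss blocks as in [13]. To preserve a loss per coordinate, the blocks must have constant size. They then distort the distribution by an exponential factor with a small exponent, which we correct by rejection sampling.

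**Lemma 3.5.** *For all $D,\rho,c_0$ and $\beta>1$, there are constants $\Delta,A,c>0$ such that, for large $N$, an $e^{cN}$-learner for $\mathcal I_N(\beta,\Delta)$ yields an $e^{c_0k}$-learner for $\mathcal C_k(D,\rho)$ with $k=\lfloor N/A\rfloor$.*

**Theorem 3.2.** *Suppose Assumption 3.1 holds. For every $\beta>1$ there are $\Delta,c>0$ such that, for all large $N$ and every learner of size $e^{cN}$, some $\mu\in\mathcal I_N(\beta,\Delta)$ satisfies*
$$\mathrm E\operatorname{TV}(\mu,q)>1-e^{-cN}.$$

Both exponents in Theorem 3.2 are optimal up to $c$. Enumeration samples in time $e^{O(N)}$, and the uniform distribution has overlap at least $e^{-2\beta N}$. For $\beta<1$, Glauber dynamics gives a polynomial-size generator with vanishing error, so the threshold is also sharp.

**Corollary 3.1.** *In the setting of Theorem 3.2, there is $c'>0$ such that, for every learner of size $e^{c'N}$, each of the following holds for some $\mu\in\mathcal I_N(\beta,\Delta)$.*

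1. *$\mathrm E\operatorname{KL}(\mu\|q)\ge c'N$ and $\mathrm E\operatorname{KL}(q\|\mu)\ge c'N$.*
2. *$\mathrm E\,W_1(\mu,q)\ge c'N$, where $W_1$ is the Wasserstein distance for the Hamming metric.*
3. *If the learner instead outputs the decompression circuit of a lossless code, the expected code length exceeds the entropy of $\mu$ by at least $c'N$ bits.*

## 4 Removing the Training Data for Spin Glasses

Fix $p\ge2$ and let $\varphi(x):=N^{-(p-1)/2}x^{\otimes p}$ for $x\in\{\pm1\}^N$, so that $\|\varphi(x)\|^2=N$. For a tensor $y$ and real $t\ge0$, define
$$w_t(y,x):=2^{-N}e^{\langle y,\varphi(x)\rangle-tN/2},\qquad Z_t(y):=\sum_xw_t(y,x),\qquad \mu_y(x):=\frac{w_t(y,x)}{Z_t(y)}.$$
The $p$-spin model at inverse temperature $\beta$ is $\mu_{\beta G}$, where $G$ has independent standard Gaussian entries. In this section, real arithmetic, exponentials and random draws have unit cost.

**Assumption 4.1.** For every $t\le\beta^2$, we have $N^{-1}\log Z_t(\sqrt t\,G)\to0$ in probability.

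Assumption 4.1 says that $\beta$ lies in the annealed phase. It holds for any fixed $\beta<\sqrt{2\log2}$ once $p$ is large [28].

An *explicit model* consists of a distribution $q(x,z)$ and an encoder $r(z\mid x)$, with programs that sample from and evaluate both. The latent variable $z$ ranges over a finite set, and $r(z\mid x)>0$ whenever $q(x,z)>0$. Put $\widehat q(x,z):=q(x,z)/r(z\mid x)$. The *excess loss* on $\mu$ is
$$\mathrm E\log\frac{\mu(X)}{\widehat q(X,z)},\qquad X\sim\mu,\quad z\sim r(\cdot\mid X).$$
This is the negative evidence lower bound minus the entropy. The definition covers autoregressive models, where $z$ is absent, as well as discrete variational autoencoders and discrete diffusion models.

Call $\beta'$ *learnable* if some algorithm, given $G$ and samples from $\mu_{\beta'G}$, outputs an explicit model whose excess loss is $o(N)$ with probability at least $1/2$. The probability is over $G$, the data and the algorithm. The sample size, the training time and the running times of the output programs must all be $e^{o(N)}$.

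Fix an integer $K\ge2$, and set $\delta:=\beta^2/K$ and $M:=\lfloor e^{\delta N/K}\rfloor$. We build samplers at stages $0,\delta,\dots,K\delta$. Stage $0$ returns the uniform sampler.

---
**Algorithm 2** Building the sampler at stage $t=s+\delta$

**Input:** A tensor $y$.

1. Independently for $i=1,\dots,M$, draw a standard Gaussian tensor $G_i$ and a uniform $v_i\in\{\pm1\}^N$. Set $Y^{(i)}:=(s/t)y+\sqrt{s\delta/t}\,G_i$.
2. Build the stage-$s$ sampler for $Y^{(i)}\circ v_i^{\otimes p}$. Use its samples to train the learner for $\beta'=\sqrt s$ with disorder $(Y^{(i)}\circ v_i^{\otimes p})/\sqrt s$. Substitute $x\circ v_i$ for $x$ in the resulting model to obtain $(q_i,r_i)$. If $s=0$, take the uniform model instead.
3. Return the sampler that runs up to $\lceil e^{5\delta N}\rceil$ trials and outputs the first accepted $x$, or a fixed point if none is accepted. A trial picks $i$ uniformly, draws $(x,z_i)\sim q_i$ and $z_l\sim r_l(\cdot\mid x)$ for $l\ne i$, and computes
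$$\bar q:=\frac1M\sum_{l=1}^M\widehat q_l(x,z_l),\qquad \tau:=\frac{w_t(y,x)}{e^{3\delta N}\,\bar q}.$$
It accepts with probability $\tau\,\mathbf 1\{\tau\le1\}$.
---

**Theorem 4.1.** *Suppose Assumption 4.1 holds and every $\beta'\in(0,\beta)$ is learnable. Then, for every $a>0$, there is an algorithm that receives only $G$, runs in time $O(e^{aN})$, and has output law $\nu_G$ with*
$$\mathrm E\operatorname{TV}(\nu_G,\mu_{\beta G})\to0.$$
*Its output $x$ satisfies $\langle G,\varphi(x)\rangle/N\to\beta$ in probability.*

For large $p$, configurations of any fixed positive energy density exhibit a multi-overlap gap [14], and finding them is expected to take exponential time. If that expectation is correct, Theorem 4.1 shows that some $\beta'<\beta$ is not learnable, whatever the architecture or training rule.

## 5 Concluding remarks

This article showed, under Assumption 3.1, that efficient generative learning of sparse Ising models must lose a constant per spin. The loss appears at every width above one, although the unnormalized densities are easy to learn. For spin glasses, we reduced sampling without data to likelihood-based learning.

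We have not optimized the constants, which are very small. Theorem 4.1 does not identify the temperature at which learning fails, and, unlike Theorem 3.2, it requires an explicit model. Extending it to arbitrary generators remains open.

# Appendix

## A Concentration Inequalities

Let $\mathsf h$ be the binary entropy function in nats. For $\eta\le1/2$, a Hamming ball of radius $\eta k$ in dimension at most $k$ has at most $e^{\mathsf h(\eta)k}$ points.

**Lemma A.1** (Blowing-up). *If $X$ is uniform on $\{0,1\}^k$ and $\mathrm P(X\in\mathcal A)\ge e^{-\gamma^2k/2}$, then $\mathrm P(\operatorname{dist}(X,\mathcal A)>\gamma k)\le e^{-\gamma^2k/2}$.*

*Proof.* By the bounded differences inequality [23], $\operatorname{dist}(X,\mathcal A)$ deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/k}$. The lower tail shows that the mean is at most $\gamma k/2$. The upper tail then gives the claim. ∎

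**Lemma A.2** (Reverse hypercontractivity [6]; see also [25]). *Let $U,U'$ be jointly Gaussian standard vectors with $\operatorname{cov}(U,U')=\varrho I$, where $\varrho\ge0$. Let $\kappa\in(0,1)$ satisfy $\varrho^2\le(1-\kappa)/(1+\kappa)$. For measurable $g$ with values in $[0,1]$ and $\mathrm Eg(U)>0$,*
$$\mathrm E\big[\mathrm E(g(U)\mid U')^{-\kappa}\big]\le\frac1{\mathrm E\,g(U)^\kappa}\le\frac1{\mathrm E\,g(U)}.$$

## B Proofs of Theorems and Lemmas in Section 3

**Proof of Lemma 3.1.** Choose $\eta\in(0,\frac12)$ with $\mathsf h(\eta)+\eta<\varepsilon\log2$, and an integer $w$ with $(1-2\eta)^w\le\eta$. Let $H'$ have $k$ independent rows, each the sum modulo two of $w$ independent uniform unit vectors.

If $\eta k\le|v|\le(1-\eta)k$, the coordinates of $H'v$ are independent, and each takes either value with probability at most $(1+\eta)/2$. Hence
$$\mathrm P(|H'_\ell v|\le\eta k)\le2^{-\ell}e^{(\mathsf h(\eta)+\eta)k}.$$
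There are at most $2e^{\mathsf h(\eta)k}$ other vectors $v$. Let $n'_j(x)$ count the $x'$ with $f_j(x')=f_j(x)$ and $|H'_{\ell_j}(x\oplus x')|\le\eta k$. Whenever $n_{f_j}(x)\le2^{\ell_j+1}$, we obtain $\mathrm E_{H'}n'_j(x)\le4e^{(\mathsf h(\eta)+\eta)k}$. By Markov's inequality, with probability $1-o(1)$ over $H'$, all $t+1$ bounds of the lemma hold with $n_j'$ in place of $n_{F_j}$.

The number $W$ of times a given column is selected is binomial, with $\mathrm EW^2\le w^2+w$. Take $D_0:=\lceil2(w^2+w)/\eta\rceil$. The expected number of rows that select a column with $W>D_0$ is at most $k\,\mathrm EW^2/D_0\le\eta k/2$. With probability at least $1/2$, there are at most $\eta k$ such rows.

Fix $H'$ with both properties, and replace those rows by zero to obtain $H$. Its rows and columns have at most $D_0$ ones. Since $H_\ell v=0$ implies $|H'_\ell v|\le\eta k$, we have $n_{F_j}\le n'_j$. ∎

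**Proof of Lemma 3.2.** Let $\mathcal W$ be the weak decoder and $\mathcal A:=\{x:x\in\mathcal W(F_j(x))\}$. On input $y$, run $\mathcal W$ on every $y'$ within distance $\alpha k$ of $y$. Output, without repetition, all strings within distance $\alpha k$ of any string returned. The list has length at most $M\cdot M^2\cdot M$, and the size bound follows.

The set $\mathcal A$ has density at least $u$. By Lemma A.1, with probability at least $1-u$ some $x'\in\mathcal A$ lies within distance $\gamma k$ of $X$. Then $|F_j(x')\oplus F_j(X)|\le D\gamma k\le\alpha k$. Thus $x'$ is returned by one of the calls, and $X$ is in the list. ∎

**Proof of Lemma 3.3.** Let $\mathcal L$ be the strong decoder and $\mathcal A:=\{x:x\in\mathcal L(F_j(x))\}$. Put $r:=\ell_j-\ell_{j+1}$ and $\pi(y):=\mathrm P(Y=y)$.

A trial draws a fresh noise vector $E'$, a uniform $z\in\{0,1\}^r$, and a uniform index $i\le M^4$. It accepts the $i$-th entry $x$ of $\mathcal L(y\oplus E',z)$ if this entry exists and $F_j(x)=(y\oplus E',z)$. Each $x\in\mathcal A$ is accepted for exactly one triple $(E',z,i)$, and no other $x$ is accepted. The probability of accepting $x$ is therefore
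$$2^{-r}M^{-4}\,\mathrm P\big(E=y\oplus F_j^-(x)\big)\mathbf 1_{\mathcal A}(x)=2^{k-r}M^{-4}\,\pi(y)\mu_y(x)\mathbf 1_{\mathcal A}(x).\tag{3}$$
In particular, an accepted string has law exactly $\mu_y(\cdot\mid\mathcal A)$.

We next bound the acceptance probability. The set $\{x:n_{f_j}(x)\ge2^{\ell_j}\}$ has density at least $u$, and its image under $f_j$ has at most $2^{k-\ell_j}$ points. By Lemma A.1, $f_j(X)$ is within distance $\alpha k$ of this image except with probability $u$. Together with (1), this shows that, except with probability $2u$, $Y$ lies in a fixed set of size at most
$$2^{k-\ell_j}M\cdot2^{\ell_{j+1}}\cdot M=2^{k-r}M^2.$$
Consequently,
$$\mathrm P\big(\pi(Y)<2^{r-k}M^{-3}\big)\le2u+1/M\le3u.$$
Also $\mathrm E\mu_Y(\mathcal A^c)\le u$, so $\mu_Y(\mathcal A)\ge1/2$ except with probability $2u$. By (3), a trial accepts with probability at least $M^{-7}/2$, outside a set of values of $Y$ of probability $5u$.

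Run $M^8$ trials and output the first accepted string, or a fixed string if there is none. All trials fail with probability at most $5u+e^{-M/2}\le6u$. Conditioning on $\mathcal A$ adds at most $\mathrm E\mu_Y(\mathcal A^c)\le u$ to the expected total variation error. ∎

**Proof of Lemma 3.4.** Consider Algorithm 1. The posterior $\mu_Y$ belongs to $\mathcal C_k(D,\rho)$. By Lemma 3.3, replacing at most $T$ exact samples with samples from $\nu_Y$ changes the law of the learner's input by at most $7Tu$ in total variation. Hence
$$\mathrm E\operatorname{Ov}(\mu_Y,q)\ge T^{-1}-7T^{-2}.$$
For any $\mu$ and $q$, we have $\operatorname{Ov}(\mu,q)\le u+\mu\{x:q(x)\ge u\mu(x)\}$. The generator $q$ depends only on $Y$ and fresh randomness, so $X$ has law $\mu_Y$ given $(Y,q)$. It follows that
$$\mathrm P\big(q(X)\ge u\mu_Y(X)\big)\ge T^{-1}-7T^{-2}-u.\tag{4}$$

Define
$$\mathcal R(y):=\{x:\ |F_j^-(x)\oplus y|\le\alpha k,\ \ n_{F_{j+1}}(x)\le M^2\}.$$
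On this set $F_j^-$ takes at most $M$ values, so $F_{j+1}$ takes at most $2^bM$ values. Thus $|\mathcal R(y)|\le2^bM^3$, and
$$\mathrm P\big(X\in\mathcal R(Y),\ \mu_Y(X)<2^{-b}M^{-4}\big)\le1/M\le u.$$
By (1) and (2), $\mathrm P(X\notin\mathcal R(Y))\le3u$. Combining these bounds with (4) gives
$$\mathrm P\big(X\in\mathcal R(Y),\ q(X)\ge2^{-b}M^{-5}\big)\ge T^{-1}-7T^{-2}-5u\ge2u.$$
On this event, Step 3 draws $X$ with probability at least $1-1/e>1/2$. At most $M^2$ distinct strings pass its test, so all of them are returned. The algorithm therefore succeeds with probability at least $u$, and we can fix its random bits while preserving this bound.

There are at most $T\le M$ calls to the circuit of Lemma 3.3. Running the learner, evaluating its generator and removing repetitions cost at most $(2^bM)^C$. ∎

**Proof of Theorem 3.1.** At level $0$ we have $F_0(x)=Hx$. Gaussian elimination lists up to $M^2$ solutions, which gives a weak decoder by (2). Let $c_0:=\gamma^2/6$, so that $T=e^{c_0k}$. Lemmas 3.2 and 3.4 give strong decoders at all levels, with sizes
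$$S_0\le M^C,\qquad S_{j+1}\le M^{10}S_j+(2^bM)^C$$
for an absolute constant $C$.

Apply Lemma 3.3 at level $t$ with noise rate $0$. Here $Y=f(X)$ and $\mu_Y$ is uniform on $f^{-1}(Y)$. After fixing its random bits, the resulting circuit inverts $f$ with probability at least $1-7u$. Its size is at most
$$(t+2)M^{10t+8}(2^bM)^C.$$
Choose $t$ with $Cd/t\le a/3$, and then $\varepsilon$ with $(10t+8+C)\varepsilon\le a/3$. The size is then at most $e^{ak}$. The constants $D,\rho,c_0$ depend only on $d$ and $a$. ∎

**Proof of Lemma 3.5.** Fix $\mu=\mu_{F,y}$, and set $\xi:=c_0/18$ and $\Lambda:=e^{3\xi k}$.

*Pairwise interactions.* Write $\mu(x)\propto\prod_e g_e(x_{S_e})$, with one factor per output of $F$, where $|S_e|\le D$ and $g_e$ takes values in $\{2,\,2(1-\rho)/\rho\}$. For each $e$ and each pattern $v\in\{0,1\}^{S_e}$, introduce a bit $z_{e,v}$. Define
$$\nu(x,z)\propto\exp\Big(\sum_{e,v}z_{e,v}\big(\lambda_{e,v}-B|x_{S_e}\oplus v|\big)\Big),$$
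where $B$ is an integer and $\lambda_{e,v}$ is a rational approximation of $\log(g_e(v)-1)$.

Summing over the bits attached to $e$ gives $\prod_v(1+\exp(\lambda_{e,v}-B|x_{S_e}\oplus v|))$. This tends to $g_e(x_{S_e})$ as $B\to\infty$ and the approximations improve. There are at most $Dk$ factors, so suitable constants give
$$\nu(x)\propto\mu(x)R_0(x),\qquad|\log R_0(x)|\le\xi k,$$
with $R_0$ efficiently computable. In spin coordinates, $\nu(s)\propto e^{Q(s)}$ for a multilinear quadratic $Q$ in $k'\le(1+D2^D)k$ variables. Its interaction graph has bounded degree, and its coefficients lie in a fixed finite set of rationals.

*Weak interactions.* Fix a rational $\beta_0\in(1,\beta)$. For odd $L$, let $\mathrm{CW}$ be the Ising model on $L$ spins with all couplings equal to $\beta_0/L$ and no field. As $L\to\infty$, the absolute value of its average spin converges in probability to the positive root $m_*$ of $m=\tanh(\beta_0m)$ [11]. Choose rationals $m_L\to m_*$. Replace each $s_i$ by a block $\sigma_i$ of $L$ spins with average $\bar\sigma_i$, and put
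$$\mu'(\sigma)\propto e^{Q(\bar\sigma/m_L)}\prod_{i=1}^{k'}\mathrm{CW}(\sigma_i).$$
The couplings within blocks have width and spectral diameter at most $\beta_0$. The term $Q$ adds $O(1/L)$ to each absolute row sum and each field. Let $A:=L(1+D2^D)$, and pad the model with isolated spins to reach dimension $N$. For large constant $L$ and suitable $\Delta$, we then have $\mu'\in\mathcal I_N(\beta,\Delta)$.

*Simulating samples.* Given $x\sim\mu$, draw $z$ from the product distribution $\nu(\cdot\mid x)$, which determines $s$. Draw each block from $\mathrm{CW}$ conditioned on $\operatorname{sgn}\bar\sigma_i=s_i$, and draw the isolated spins uniformly. Call the resulting law $P$. Both signs have $\mathrm{CW}$-probability $1/2$, so
$$\mu'=\frac{R\,P}{\mathrm E_PR},\qquad R:=R_0(x)\,e^{Q(\bar\sigma/m_L)-Q(s)}.$$
The partial derivatives of $Q$ on $[-2/m_*,2/m_*]^{k'}$ are bounded by a constant $C_Q$ independent of $L$ and $k$. Thus
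$$|\log R|\le\xi k+C_Q\sum_i\big||\bar\sigma_i|/m_L-1\big|.$$
Given $x$, the summands are independent and identically distributed. They are bounded and tend to zero in probability as $L\to\infty$. For large constant $L$, therefore,
$$\mathrm E_P\big[e^{2|\log R|}\mid x\big]\le\Lambda\quad\text{for every }x.\tag{5}$$
This implies $\mathrm E_PR^2\le\Lambda$ and $\mathrm E_PR\ge\Lambda^{-1/2}$, and hence $\mu'(R>\Lambda^3)\le1/\Lambda$.

Accept a proposal with probability $R\Lambda^{-3}\mathbf 1\{R\le\Lambda^3\}$. The accepted law is $\mu'(\cdot\mid R\le\Lambda^3)$, and the acceptance probability is at least $\Lambda^{-4}/2$. So $\lceil\Lambda^5\rceil$ samples from $\mu$ produce one sample within total variation $2/\Lambda$ of $\mu'$. This bound also absorbs the error from computing all probabilities to $k^2$ bits.

*Transferring the learner.* Take $c:=\xi/(2A)$, so that $e^{cN}\le\Lambda^{1/3}$. Run the Ising learner on simulated samples. Its output $q'$ satisfies
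$$\mathrm E\operatorname{Ov}(\mu',q')\ge\Lambda^{-1/3}-2\Lambda^{-2/3}\ge\Lambda^{-1}.$$
Read $x$ from the signs of the block averages, and let $q$ and $\widetilde\mu$ be the images of $q'$ and $\mu'$ under this map. Overlap cannot decrease under a map. Moreover, (5) gives
$$\widetilde\mu(x)=\mu(x)\,\frac{\mathrm E_P[R\mid x]}{\mathrm E_PR}\le\Lambda\mu(x).$$
Thus $\mathrm E\operatorname{Ov}(\mu,q)\ge\Lambda^{-2}$. The whole learner has size at most $\Lambda^6=e^{c_0k}$. ∎

**Proof of Theorem 3.2.** Let $f_k,d,a$ be as in Assumption 3.1, and put $d':=\lceil\max\{d,4d^2/a\}\rceil$. At most $ak/4$ inputs affect more than $d'$ outputs. Substituting any fixed values for these inputs gives a $d'$-sparse map on $\{0,1\}^k$ that ignores them.

Apply Theorem 3.1 with $(d',a/2)$, and then Lemma 3.5. If an $e^{cN}$-learner existed, each of the restricted maps would have an inverter of size $e^{ak/2}$ with success probability at least $1/2$. Run all these inverters, insert the corresponding fixed values, and keep an output that is a preimage under $f_k$. There are at most $2^{ak/4}$ of them, so this inverts $f_k$ with probability at least $1/2$ in size $e^{ak}$, a contradiction. ∎

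**Proof of Corollary 3.1.** The inequality $\operatorname{Ov}(\mu,q)\ge\frac12e^{-\operatorname{KL}(\mu\|q)}$ [8], Jensen's inequality and Theorem 3.2 give $\mathrm E\operatorname{KL}(\mu\|q)\ge cN-\log2$. Overlap is symmetric, so the same holds for the reverse divergence. This proves the first claim.

For the second claim, suppose $\mathrm EW_1(\mu,q)<c'N$ for all $\mu$. Modify the generator by flipping each output spin independently with a small dyadic probability $\eta$. Under an optimal coupling of $\mu$ and $q$, Jensen's inequality shows that the modified output equals the sample from $\mu$ with probability at least $\eta^{c'N}(1-\eta)^N$. This is a lower bound on the expected overlap. Choosing $\eta$ and then $c'$ small makes it exceed $e^{-cN}$, contradicting Theorem 3.2.

For the third claim, let $\operatorname{len}(\sigma)$ be the code length. Build a generator that chooses among $N+2$ options, each with probability at least $1/(2N+4)$. For each $l\in\{0,\dots,N\}$, one option decompresses a uniform string of length $l$. The last option outputs uniform spins. Then $q(\sigma)\ge2^{-\operatorname{len}(\sigma)}/(2N+4)$, so the redundancy in nats is at least $\operatorname{KL}(\mu\|q)-\log(2N+4)$. The bound from the first claim completes the proof. ∎

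## C Proof of the Theorem in Section 4

**Proof of Theorem 4.1.** Under the planted law $\mathrm P$, let $X$ be uniform and $Y_t:=t\varphi(X)+W_t$, where $W$ is an independent tensor-valued Brownian motion. Under the null law $\mathrm Q$, let $Y_t=\sqrt t\,G$ and draw $X\sim\mu_{Y_t}$. Under both laws, $X$ has distribution $\mu_{Y_t}$ given $Y_t$. The likelihood ratio of $\mathrm P$ to $\mathrm Q$ for $(X,Y_t)$ is $Z_t(Y_t)$.

We prove by induction that, at every stage $t$, the random law $\nu$ of the sampler built on input $Y_t$ satisfies
$$\mathrm E_{\mathrm P}\operatorname{TV}(\nu,\mu_{Y_t})\le e^{-c_tN}\quad\text{for some }c_t>0.\tag{6}$$
This is clear at stage $0$. Assume it at stage $s$, put $t=s+\delta$, and fix
$$0<\varepsilon<\min\{c_s/2,\ \delta/(4K^2)\}.$$
Step 1 of Algorithm 2 samples a Brownian bridge. Hence each triple $(X,Y^{(i)},Y_t)$ has the planted law of $(X,Y_s,Y_t)$. Draw $z_i\sim r_i(\cdot\mid X)$ independently, and define
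$$\mathcal E_i:=\big\{\widehat q_i(X,z_i)\ge e^{-2\varepsilon N}w_s(Y^{(i)},X)\big\}.$$

*Coverage by one model.* We claim that
$$\mathrm P(\mathcal E_i\mid X=x)\ge e^{-2\varepsilon N}\quad\text{for every }x.\tag{7}$$
For $s=0$ the event is certain, so let $s>0$. Given $X=x$, the pair $(x\circ v_i,\,Y^{(i)}\circ v_i^{\otimes p})$ has the unconditional planted law of $(X,Y_s)$. This change of signs preserves $w_s$. It therefore suffices to bound the unconditional probability for a model trained on $Y_s$.

First work under $\mathrm Q$ with exact training samples, and let $V:=\log(\mu_{Y_s}(X)/\widehat q(X,z))$. Given the disorder and the model, $\mathrm Ee^{-V}\le1$, so $\mathrm E\max\{V,0\}\le\mathrm EV+1$. Learnability and Markov's inequality give $\mathrm Q(V\le\varepsilon N)\ge1/3$. By Assumption 4.1, the event
$$\big\{V\le\varepsilon N,\ \ e^{-\varepsilon N}\le Z_s(Y_s)\le e^{\varepsilon N}\big\}$$
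has $\mathrm Q$-probability at least $1/4$, and thus $\mathrm P$-probability at least $e^{-\varepsilon N}/4$. On this event, $\widehat q(X,z)\ge e^{-2\varepsilon N}w_s(Y_s,X)$. By (6) at stage $s$, using simulated training samples changes the probability by at most $e^{-c_sN+o(N)}$. This proves (7).

*Coverage by the mixture.* Given $X=x$, the standardized tensors $Y_s$ and $Y_t$ have squared correlation $s/t\le1-1/K$. Apply Lemma A.2 with $\kappa=1/(2K)$ to the conditional probability of $\mathcal E_i$ given $Y^{(i)}$. With $\bar g:=\mathrm P(\mathcal E_i\mid X,Y_t)$, it gives
$$\mathrm E_{\mathrm P}\,\bar g^{-\kappa}\le e^{2\varepsilon N}.$$
This also holds for $s=0$, where $\bar g=1$. The events $\mathcal E_i$ are independent given $(X,Y_t)$, and $e^{-v}\le v^{-\kappa}$ for $v>0$. Therefore
$$\mathrm P(\text{no }\mathcal E_i\text{ occurs})=\mathrm E_{\mathrm P}(1-\bar g)^M\le M^{-\kappa}e^{2\varepsilon N},$$
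which is exponentially small by the choice of $\varepsilon$.

For each $i$, the variable $\log w_t(Y_t,X)-\log w_s(Y^{(i)},X)$ is Gaussian with mean $\delta N/2$ and variance $\delta N$. The probability that any of these variables exceeds $2\delta N$ is at most $Me^{-\delta N}$, which is also exponentially small. Outside these two exceptional events,
$$\bar q\ge M^{-1}e^{-2\varepsilon N-2\delta N}w_t(Y_t,X)\ge e^{-3\delta N}w_t(Y_t,X).\tag{8}$$

*Rejection sampling.* Given $Y_t=y$ and the fitted models, define
$$\Pi(x,z_1,\dots,z_M):=\mu_y(x)\prod_lr_l(z_l\mid x),$$
and let $\mathcal G$ be the set on which $w_t(y,x)\le e^{3\delta N}\bar q$. The distribution $\Pi$ is the conditional law of $(X,z_1,\dots,z_M)$. Hence (8) shows that $\mathrm E_{\mathrm P}\Pi(\mathcal G^c)$ is exponentially small.

A trial in Step 3 proposes from $\bar q\prod_lr_l$, so its accepted mass function is
$$e^{-3\delta N}Z_t(y)\,\Pi\,\mathbf 1_{\mathcal G}.$$
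An accepted trial thus has law $\Pi(\cdot\mid\mathcal G)$. Since $Z_t$ is the likelihood ratio, $\mathrm P(Z_t<e^{-\delta N})\le e^{-\delta N}$. Except with exponentially small probability, each trial therefore accepts with probability at least $e^{-4\delta N}/2$. In that case all trials fail with probability at most $\exp(-e^{\delta N}/2)$. This proves (6) at stage $t$.

*Running time.* The returned sampler uses only the $M$ fitted models and does not call earlier samplers. It runs in time $e^{5\delta N}Me^{o(N)}\le e^{6\delta N}$. The construction times satisfy
$$S_{s+\delta}\le M\big(S_s+e^{7\delta N}\big).$$
Since $M^K\le e^{\delta N}$, the total time is $O(e^{8\delta N})$. We choose $K$ with $8\beta^2/K\le a$.

*Return to the null law.* Let $t=\beta^2$. If a $[0,1]$-valued function $\psi(Y_t)$ has $\mathrm E_{\mathrm P}\psi\le e^{-cN}$ for some $c>0$, then Assumption 4.1 gives
$$\mathrm E_{\mathrm Q}\psi\le\mathrm Q\big(Z_t<e^{-cN/2}\big)+e^{-cN/2}\to0.$$
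Applying this to (6), and using convexity of total variation, proves the sampling guarantee. Finally, $\langle Y_t,\varphi(X)\rangle$ has law $\mathcal N(tN,tN)$ under $\mathrm P$. Its deviations of order $N$ are exponentially unlikely, so the same transfer proves the statement about the energy. ∎
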